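# Optimizing Representation up to Relabeling: Tight Bounds on the Integer Variables Needed for Ratio Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Fravel et al. [1] bound the expected number of seats in a districting plan by relaxing, in each of $m$ districts, a probit curve of a sum of $s$ ratios. For a fixed additive error, their most compact models use about $m\log_2 m$ auxiliary binary variables. We determine how far this count can be reduced by any mixed-integer convex relaxation in the space of district totals. Fix the error and a positive tolerance on the denominators. The least number of integer variables is then $\Theta(\sqrt m)$ for one ratio, $\Theta(m)$ for two, and $(s/2-1)m\log_2m+O(m)$ for $s\ge3$. Polynomial-size mixed-integer linear programs attain these bounds, and the orders of growth are necessary even for relaxations tailored to certain planar instances. For the Black Representation objective of [1], none of the four district orderings considered there attains $\sqrt m$, but ordering by a shifted ratio does. The same orders of growth give the logarithm of the number of linear cuts needed to approach the convex hull bound, counted up to relabeling and in the worst case over symmetric feasible sets.

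## 1 Introduction

This paper concerns dual bounds for the problem

$$
\text{Maximize}\quad \sum_{j=1}^m\phi\Big(\sum_{t=1}^s\frac{y_{jt}}{z_{jt}}\Big)\qquad\text{s.t.}\quad(\mathbf y,\mathbf z)\in\mathscr S,\tag{1}
$$

where $\phi$ is increasing and $\mathscr S$ is unchanged when the indices $j$ are permuted. Such bounds are usually obtained by replacing the objective with a mixed-integer relaxation. We ask how many integer variables this requires if the bound must be accurate to within an additive error $E$. All logarithms have base two.

### 1.1 Background on Representation Objectives

In redistricting, $j$ indexes districts and $\mathscr S$ collects the district totals of the feasible plans. Fravel, Hildebrand, Goedert, Travis and Pierson [1] take $\phi$ to be a probit curve, so that (1) is an expected number of seats. Their Black Representation objective has one ratio, Black voting-age population over voting-age population (BVAP/VAP). Their partisan objective has two, one for each of two elections.

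Every relaxation in [1] treats the districts separately. With $\ell$ binary variables per ratio, the stepwise models guarantee error $O(1/\ell)$ per district. The single-ratio LogE and Ben-Tal–Nemirovski (BN) models guarantee error $O(2^{-\ell})$. The authors also order the districts by BVAP and add gradient cuts. They report that the cuts work well for one ratio and poorly for two, and they leave open how many cuts to use.

### 1.2 Related Work on Small Relaxations

Logarithmic encodings of piecewise-linear functions were developed by Vielma and Nemhauser [3]. Beach, Hildebrand and Huchette [4] obtain error $O(4^{-\ell})$ from $\ell$ binary variables for a square. Applied term by term, these methods still use order $m\log m$ binary variables at a fixed total error.

Vavasis [5] discretizes only the nonconvex directions of a quadratic. Pirani [6] studies the corresponding dimension for smooth functions, namely the least rank of a constant positive semidefinite majorant of the Hessians. For the Black Representation objective that rank is full, because no fixed direction is concave everywhere (see Section 6.1). We therefore use a nonlinear coordinate.

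Symmetry is commonly used to prune search trees [8]. Fravel, Hildebrand and Travis [2] use it to solve a probit knapsack problem with one constraint. We know of no earlier tight bound on what symmetry saves in relaxing an objective such as (1).

We borrow several tools. The lower bounds use the midpoint lemma of Lubin, Vielma and Zadik [7], and the cut bound follows the hiding-set argument of Kaibel and Weltge [14]. The encoding is an explicit version of the fact that bounded monotone functions have $L^2$ metric entropy of order $1/\delta$ at scale $\delta$ ([9]; [10, Theorem 2.7.5]). It also uses Elias–Fano coding [11] and the simulation of circuits by linear constraints [12]. The quadratic correction in Section 3 is in the spirit of $\alpha$BB [13].

### 1.3 Contributions

A valid dual bound needs only one labeling of each plan to survive in the relaxation. Under mild assumptions that hold for probit curves, we find the least number of integer variables in such a relaxation, up to a constant factor (Theorem 2). The bound is uniform in $m$, in the tolerance $\tau\le\frac12$ on the denominators, and in all sufficiently small $E/m$. Table 1 shows the case of fixed $E$ and $\tau$.

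| Relaxation | $s=1$ | $s=2$ | $s\ge3$ |
|---|---|---|---|
| Stepwise [1] | $O(m^2)$ | $O(m^2)$ | $O(m^2)$ |
| LogE and BN [1] | $m\log m$ | – | – |
| Best separate relaxations, each with error $E/m$ | $\frac12m\log m$ | $m\log m$ | $\frac s2m\log m$ |
| **Best possible** | $\Theta(\sqrt m)$ | $\Theta(m)$ | $(\frac s2-1)m\log m$ |

*Table 1: Integer variables for fixed $E,\tau>0$. Multiples of $m\log m$ are stated up to $O(m)$. The first two rows follow from the guarantees in [1], and the last two from Theorem 2.*

The order of the lower bound persists on explicit planar instances (Theorem 11). For the Black Representation objective we also determine the cost of each ordering mentioned in [1] (Theorem 12). Finally, we prove a worst-case separation between one and two ratios for linear cuts (Theorem 13).

**On the scope of the bounds.** We count the integer variables added to model the objective, and not the parcel assignment variables. As in [1], a relaxation sees a plan only through its district totals. Linearizations that multiply by the assignment variables are outside this class. Our constants are not optimized, our coefficients are real numbers, and we make no claim about solver time.

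### 1.4 Outline

Section 2 defines the relaxations and states the main theorem. Sections 3 and 4 construct the optimal formulation, and Section 5 proves the matching lower bound. Section 6 treats orderings and gradient cuts, and Section 7 concludes. Two curvature calculations appear in Appendix A and the planar instance in Appendix B.

## 2 MILP Relaxations up to Relabeling

**Standing assumptions.** Fix $s\ge1$ and $\phi\in C^2(\mathbb R)$ with $\phi'>0$ everywhere and $\phi''(g_0)>0$ for some $g_0\in(0,s)$. Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $\phi$ and $s$.

The probit curve $\phi(g)=\Phi(\beta g-\beta_0)$ with $\beta,\beta_0>0$ qualifies, since $\phi''(g)/\phi'(g)=\beta(\beta_0-\beta g)$.

Scale each pair $(y_t,z_t)$ so that the nominal denominator is one. For $0<\tau\le\frac12$, let

$$
\mathscr B=\{(y,z)\in\mathbb R^s\times\mathbb R^s:\ 0\le y_t\le z_t,\ |z_t-1|\le\tau\ \ \forall t\},\qquad \psi(y,z)=\phi\Big(\sum_t\frac{y_t}{z_t}\Big).
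$$

A *profile* is a tuple $\mathbf p=(p_1,\dots,p_m)\in\mathscr B^m$, and its value is $\Psi(\mathbf p)=\sum_j\psi(p_j)$. A *relabeling* permutes its entries. A set of profiles is *symmetric* if it is closed under relabeling.

**Definition 1 (Relaxation up to relabeling).** A set $\mathscr R\subseteq\mathscr B^m\times\mathbb R$ *has error $E$* if $f\le\Psi(\mathbf p)+E$ for all $(\mathbf p,f)\in\mathscr R$. It *covers* $\mathbf p$ if $(\mathbf p,f)\in\mathscr R$ for some $f\ge\Psi(\mathbf p)$. It is an *$E$-relaxation up to relabeling* if it has error $E$ and covers some relabeling of every profile.

**Proposition 1 (Model error).** *If $\mathscr R$ is an $E$-relaxation up to relabeling, then every nonempty symmetric $\mathscr S\subseteq\mathscr B^m$ satisfies*

$$
\sup_{\mathscr S}\Psi\ \le\ \sup\{f:(\mathbf p,f)\in\mathscr R,\ \mathbf p\in\mathscr S\}\ \le\ \sup_{\mathscr S}\Psi+E.
$$

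*The converse holds for closed $\mathscr R$.*

*Proof.* Relabeling preserves $\Psi$ and $\mathscr S$, which gives the first claim. For the converse, let $\mathscr S$ be the set of relabelings of one profile. ∎

**Definition 2 (Formulation).** A *formulation of $\mathscr R$ with $q$ integer variables* is a convex set of points $(\mathbf p,f,w,\delta)$ whose members with $\delta\in\mathbb Z^q$ project onto $\mathscr R$. The continuous vector $w$ may have any finite dimension. Let $q^*$ be the least $q$ over all formulations of all $E$-relaxations up to relabeling.

Throughout, set

$$
\varepsilon=\frac Em,\qquad N=\frac1{\sqrt\varepsilon}\Big(1+\frac\tau\varepsilon\Big)^{(s-1)/2},\qquad H=m\log\Big(1+\frac Nm\Big).
$$

**Theorem 2.** *Under the standing assumptions there is $\varepsilon_0>0$ such that, for all $m\ge1$, $0<\tau\le\frac12$ and $0<\varepsilon\le\varepsilon_0$,*

$$
q^*=\Theta(H),\qquad\text{and}\qquad q^*=m\log(N/m)+O(m)\quad\text{if }N\ge m.
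$$

*Both upper bounds are attained by a mixed-binary linear formulation with $O(mN^2)$ continuous variables and constraints.*

For fixed $E$ and $\tau$ we have $N=\Theta(m^{s/2})$, which gives the last row of Table 1. Applying the theorem to a single district gives the third row. For $s=2$ and fixed $E$, the dependence on the tolerance is $q^*=\Theta(\sqrt m+m\sqrt\tau)$. Since $N^2=O(\varepsilon^{-s})$, the number of constraints is at most of the same order as in the stepwise models of [1].

## 3 Shifted Ratio Approximations for a Single District

The models of [1] divide $\mathscr B$ along rays $y/z=b$, on which $\psi$ is constant. For one ratio, we move the apex of these rays and use the lines $(y+\theta)/z=b$. On such a line the ratio equals $b-\theta/z$, so $\psi$ is strictly concave there when $\theta>0$ is small. This concavity absorbs the mixed second derivative of $y/z$ and leaves an error that is quadratic in the spacing of the lines.

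We now give the construction for all $s$. Products and quotients of vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $P=I-\mathbf 1\mathbf 1^\top/s$. Define

$$
\|v\|^2=(\mathbf 1^\top v)^2+\tau|v|^2,\qquad \|w\|_*^2=|w|^2+|Pw|^2/\tau.
$$

These norms satisfy

$$
|v^\top w|\le\|v\|\,\|w\|_*,\qquad \|dv\|\le C\|v\|\quad\text{whenever }|d-\mathbf 1|_\infty\le2\tau.\tag{2}
$$

The first inequality follows from $v^\top w=(\mathbf 1^\top v)(\mathbf 1^\top w)/s+v^\top Pw$ and Cauchy–Schwarz. The second follows from $|\mathbf 1^\top(dv)|\le|\mathbf 1^\top v|+2\tau\sqrt s\,|v|$ and $|dv|\le2|v|$. It applies to both $d=z$ and $d=1/z$.

**Definition 3 (Shifted ratio).** For $0<\mu\le1/36$, let

$$
h(z)=32(z-\mathbf 1)+\frac{Pz}{\tau},\qquad u(y,z)=\frac{y-\mu h(z)}{z}.
$$

Since $|Pz|_\infty\le2\tau$, we have $|\mu h(z)/z|_\infty\le1$, and so $u(\mathscr B)\subseteq[-1,2]^s$. For $s=1$, $u=(y+\theta)/z-\theta$ with $\theta=32\mu$.

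Let $\mathscr B^+$ be $\mathscr B$ with the conditions $0\le y_t\le z_t$ weakened to $|y_t|\le4sz_t$. Write $T_{\bar p}(p)=\psi(\bar p)+\nabla\psi(\bar p)^\top(p-\bar p)$.

**Lemma 3 (Tangent planes).** *For every $\mu>0$ that is sufficiently small in terms of $\phi$ and $s$, there is $C=C(\phi,s,\mu)$ such that all $p=(y,z)$ and $\bar p=(\bar y,\bar z)$ in $\mathscr B^+$ satisfy*

$$
-C\big(\|u(p)-u(\bar p)\|^2+\|z-\bar z\|_*^2\big)\ \le\ \psi(p)-T_{\bar p}(p)\ \le\ C\|u(p)-u(\bar p)\|^2.
$$

The proof is in Appendix A. Fix one such $\mu$. The upper estimate has no term in $z-\bar z$, so only $u$ needs to be discretized with integer variables.

**Proposition 4 (A chain of concave minorants).** *Let $0<\varepsilon\le1$. There are $\ell=\Theta(N)$ concave piecewise-linear functions $L_0,\dots,L_{\ell-1}$ and a map $k:\mathscr B\to\{0,\dots,\ell-1\}$ such that*

$$
0\le\psi(p)-L_a(p)\le\frac\varepsilon3\big(1+(a-k(p))^2\big)\qquad\text{for all }a\text{ and all }p\in\mathscr B.\tag{3}
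$$

*Each inequality $f\le L_a(p)$ has a linear description with $O(\ell)$ constraints and two auxiliary variables. For $s=1$, $k$ is a nondecreasing function of $u$.*

*Proof.* **Step 1: Breakpoints.** Let $Av=(\mathbf 1^\top v,\sqrt\tau v_2,\dots,\sqrt\tau v_s)$, so that $|Av|_\infty\le\|v\|\le C|Av|_\infty$. The points $Au(p)$ lie in the box $[-s,2s]\times[-\sqrt\tau,2\sqrt\tau]^{s-1}$. For a mesh $\lambda\in(0,1]$, divide this box into

$$
\ell=\lceil3s/\lambda\rceil\,\lceil3\sqrt\tau/\lambda\rceil^{s-1}
$$

equal cells with sides at most $\lambda$. Number the cells along a back-and-forth path, so that consecutive cells share a facet. For $s=1$, number them from left to right.

Let $Ab_a$ be the center of cell $a$, and let $k(p)$ be the first cell containing $Au(p)$. Then $|b_a|_\infty\le3s$ and

$$
\|u(p)-b_a\|\le C\lambda\,(1+|a-k(p)|).\tag{4}
$$

**Step 2: Tangent planes.** Choose a grid $Z\subset[1-\tau,1+\tau]^s$ of $\lceil\sqrt\tau/\lambda\rceil^s\le\ell$ points such that every $z$ in this cube has $|z-\bar z|_\infty\le\lambda\sqrt\tau$ for some $\bar z\in Z$. That grid point satisfies $\|z-\bar z\|_*^2\le2s\lambda^2$.

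The point $p_a(\bar z)=(b_a\bar z+\mu h(\bar z),\bar z)$ lies in $\mathscr B^+$ and has shifted ratio $b_a$. Define

$$
G_a(p)=\min_{\bar z\in Z}T_{p_a(\bar z)}(p),\qquad D_a(p)=\big|A\big(y-\mu h(z)-b_az\big)\big|_\infty.
$$

The function $G_a$ is concave, and $D_a$ is convex because $h$ is affine. Since $y-\mu h(z)-b_az=z\,(u(p)-b_a)$, (2) shows that $D_a(p)$ and $\|u(p)-b_a\|$ agree up to constant factors. In particular $D_a\le C_1$ on $\mathscr B$ for a constant $C_1$.

Apply the upper estimate of Lemma 3 to every grid point, and the lower estimate to the nearest one. This gives

$$
|G_a-\psi|\le C_2(D_a^2+\lambda^2)\quad\text{on }\mathscr B.
$$

**Step 3: Correction.** Let $Q(d)=\max\{2i\lambda d-i^2\lambda^2: i=0,\dots,\lceil C_1/\lambda\rceil\}$. This function is convex and nondecreasing, and $d^2-\lambda^2\le Q(d)\le d^2$ on $[0,C_1]$. Hence

$$
L_a=G_a-C_2\big(Q(D_a)+2\lambda^2\big)
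$$

is concave, and $0\le\psi-L_a\le C_2(2D_a^2+3\lambda^2)$. No constant above depends on $\lambda$. By (4), taking $\lambda=c\sqrt\varepsilon$ with $c$ small gives (3) and $\ell=\Theta(N)$. One variable bounding $D_a$ from above and one bounding $Q$ from above give the linear description. ∎

## 4 Encoding All Districts at Once

Encoding each $k(p_j)$ separately takes $m\lceil\log\ell\rceil$ binary variables. After relabeling, however, these indices form a nondecreasing sequence. By (3), it suffices to recover that sequence with bounded mean squared error.

### 4.1 Staircase Codes

Our circuits use two-input AND and OR gates, and NOT gates. We write $[\,\cdot\,]$ for the indicator of a statement.

**Lemma 5 (Staircase code).** *A sequence $c_0\le\dots\le c_{n-1}$ in $\{0,\dots,n'-1\}$ can be encoded by $n+n'$ bits, from which a fixed circuit with $O(nn')$ gates computes all indicators $[c_i=c]$.*

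*Proof.* Put ones in positions $i+c_i$ and zeros elsewhere. Start a walk at $(0,0)$. At node $(i,c)$, read bit $i+c$ and move to $(i+1,c)$ if it is one, or to $(i,c+1)$ otherwise. Whether a node is visited can be computed from its two predecessors with $O(1)$ gates. Finally, $c_i=c$ exactly when $(i,c)$ is visited and bit $i+c$ is one. ∎

**Proposition 6.** *There is a circuit with $O(m\ell^2)$ gates, outputs $\chi_{ja}$, and*

$$
q\le m\log(\ell/m)+3m\ \text{ inputs if }m\le\ell,\qquad q=5\ell\ \text{ inputs if }m>\ell,
$$

*with the following property. For every sequence $k_1\le\dots\le k_m$ in $\{0,\dots,\ell-1\}$, some input yields $\chi_{ja}=[a_j=a]$ for indices $a_j\in\{0,\dots,\ell-1\}$ with $\sum_j(a_j-k_j)^2\le2m$.*

*Proof.* First let $m\le\ell$, and set $w=\lceil\log(\ell/m)\rceil$. Store the last $w$ binary digits of each $k_j$. The quotients $\lfloor k_j/2^w\rfloor$ are nondecreasing and less than $m$, so Lemma 5 stores them in $2m$ bits. This recovers $a_j=k_j$ with $O(m^2+m\ell(1+w))$ gates.

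Now let $m>\ell$. We use two staircases, the first of which decides where the second samples the sequence.

Split $\{1,\dots,m\}$ into fixed, nonempty, consecutive blocks $I_0,\dots,I_{\ell-1}$ of size at most $B=\lceil m/\ell\rceil$. Let $c_i$ be the first value of $k$ on $I_i$, and put $c_\ell=\ell-1$ and $d_i=c_{i+1}-c_i$. Cut $I_i$ from the left into runs of length $\lceil B/(d_i+1)\rceil$, allowing a shorter last run. There are at most $d_i+1$ runs. Let $a_j$ be the first value of $k$ on the run containing $j$.

Each run has fewer than $B/(d_i+1)$ indices besides its first. The increases of $k$ within the runs of $I_i$ sum to at most $d_i$, so their squares sum to at most $d_i^2$. Therefore

$$
\sum_j(a_j-k_j)^2\le\sum_i\frac{Bd_i^2}{d_i+1}\le B\sum_id_i\le B\ell\le2m.
$$

Store $c_0,\dots,c_{\ell-1}$ in $2\ell$ bits. Assign the runs of $I_i$, in order, to the *slots* $i+c_i,\ i+c_i+1,\dots$. These slots are at most $i+c_{i+1}$. Thus slots increase strictly over all runs and are less than $2\ell$.

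Write the first value of each run in its slot, and fill the unused slots to obtain a nondecreasing sequence $c'_0,\dots,c'_{2\ell-1}$. Store this sequence in $3\ell$ bits.

For fixed $j\in I_i$, the slot $e(j)$ of its run depends only on $(c_i,c_{i+1})$. All indicators $[e(j)=e]$ can therefore be computed with $O(\ell^2)$ gates. Another $O(\ell^2)$ gates compute

$$
\chi_{ja}=\bigvee_e\big([e(j)=e]\wedge[c'_e=a]\big)\qquad\text{for all }a.\qquad∎
$$

### 4.2 The Formulation

Rewrite the OR gates using AND and NOT, and give each gate a continuous variable $w\in[0,1]$. Impose $w=1-w'$ for NOT, and $w'+w''-1\le w\le\min\{w',w''\}$ for AND. Binary inputs then force every gate variable to its Boolean value.

> **Approximation a (Shifted Staircase Relaxation).** Let $\mathscr M\ge\max_{a,a'}\max_{\mathscr B}(L_a-L_{a'})$. Define $\mathscr R_{\rm st}$ as the projection onto $(\mathbf p,f)\in\mathscr B^m\times\mathbb R$ of
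>
> $$
> \begin{aligned}
> &\delta\in\{0,1\}^q,\quad \chi\text{ is the output of the circuit of Proposition 6 on }\delta,\\
> &\textstyle\sum_a\chi_{ja}=1\qquad\forall j,\\
> &f_j\le L_a(p_j)+\mathscr M(1-\chi_{ja})\qquad\forall j,a,\\
> &f\le E+\textstyle\sum_jf_j.
> \end{aligned}
> $$

**Proposition 7.** *The set $\mathscr R_{\rm st}$ is an $E$-relaxation up to relabeling and attains the upper bounds of Theorem 2.*

*Proof.* At a feasible point, each $j$ has an index $a$ with $\chi_{ja}=1$. Hence $f_j\le L_a(p_j)\le\psi(p_j)$, and $\mathscr R_{\rm st}$ has error $E$.

Given a profile, relabel it so that $k_j=k(p_j)$ is nondecreasing. Take the input supplied by Proposition 6 and set $f_j=L_{a_j}(p_j)$. By (3),

$$
\Psi(\mathbf p)-\sum_jf_j\le\frac\varepsilon3(m+2m)=E,
$$

so this relabeling is covered.

The formulation has $O(m\ell^2)$ variables and constraints, and $\ell=\Theta(N)$. Proposition 6 gives $q=O(N)$ if $N\le m$ and $q\le m\log(N/m)+O(m)$ if $N\ge m$. Both bounds are $O(H)$. ∎

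## 5 Lower Bounds for Mixed-Integer Convex Relaxations

Define the *gap* between two profiles by

$$
\Gamma(\mathbf p,\mathbf p')=\frac{\Psi(\mathbf p)+\Psi(\mathbf p')}2-\Psi\Big(\frac{\mathbf p+\mathbf p'}2\Big).
$$

It is the sum of the corresponding single-district gaps $\Gamma(p_j,p_j')$.

**Lemma 8 (Midpoint lemma, after [7]).** *Suppose that $\mathscr R$ covers $M$ profiles whose pairwise gaps exceed $E$, and that it has error $E$ at their midpoints. Then every formulation of $\mathscr R$ has at least $\log M$ integer variables.*

*Proof.* Lift each profile to a feasible point with $f\ge\Psi$. If $M>2^q$, two of the integer vectors agree modulo two. The midpoint of these two lifts is feasible, and its error is at least their gap. ∎

We need profiles whose gaps remain large under every relabeling. We find them on a slice where $\psi$ is convex.

**Lemma 9 (A convex slice).** *There is $c_0=c_0(\phi,s)>0$ such that, for each $\tau$, some affine map $\iota:[-1,1]^s\to\mathscr B$ satisfies*

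$$
\Gamma(\iota(\xi),\iota(\xi'))\ge c_0\Big((\xi_1-\xi_1')^2+\tau\sum_{t\ge2}(\xi_t-\xi_t')^2\Big).
$$

*In particular, $\psi\circ\iota$ is convex.*

The proof is in Appendix A. Put $\sigma=2\sqrt{\varepsilon/c_0}$ and $\omega=1/(8s^2)$, and define

$$
\xi(d)=\sigma\Big(d_1,\frac{d_2}{\sqrt\tau},\dots,\frac{d_s}{\sqrt\tau}\Big),\qquad \Lambda=\{d\in\mathbb Z^s:|\xi(d)|_\infty\le\omega\}.
$$

Then $n:=|\Lambda|=\Theta(N)$. We identify $d\in\Lambda$ with the point $\iota(\xi(d))\in\mathscr B$. Lemma 9 and integrality give

$$
\Gamma(d,d')\ge4\varepsilon|d-d'|^2\ge4\varepsilon|d-d'|_1.\tag{5}
$$

**Proposition 10.** *For sufficiently small $\varepsilon$ there is a family $\mathscr F\subseteq\Lambda^m$ such that any relabelings of two distinct members have gap greater than $2E$, and*

$$
\log|\mathscr F|\ge cH,\qquad \log|\mathscr F|\ge m\log(N/m)-Cm.
$$

*If $m\ge3$, the first bound can be kept under either of the following extra requirements:*

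1. *the sum of the entries is the same for all members;*
2. *all members have values in one interval $(v+E,\,v+2E]$.*

*Proof.* For two tuples of lattice points of equal length, let $W$ be the least total $\ell_1$ cost of a perfect matching between their entries. Set $\gamma=2\cdot3^s$ and $\nu=\min\{m,\lfloor n/(2\gamma)\rfloor\}$, which is positive for small $\varepsilon$.

The number of $x\in\mathbb Z^{s\nu}$ with $|x|_1\le\nu$ is at most $\sum_x2^{\nu-|x|_1}=\gamma^\nu$. So at most $\nu!\,\gamma^\nu$ tuples in $\Lambda^\nu$ have $W\le\nu$ from a given tuple. Greedy selection yields at least

$$
\frac{n^\nu}{\nu!\,\gamma^\nu}\ge2^{\nu X},\qquad X:=\log\frac n{\gamma\nu}\ge1,
$$

tuples with pairwise $W>\nu$.

Repeat each entry $\lfloor m/\nu\rfloor$ times and pad with zeros to length $m$. By transportation duality, $W$ is the maximum of $\sum_jF(d_j)-\sum_jF(d'_j)$ over functions $F$ that are $1$-Lipschitz for $|\cdot|_1$. Repetition therefore multiplies $W$ by $\lfloor m/\nu\rfloor$, and padding leaves it unchanged. The resulting family has pairwise $W>m/2$. By (5), all its gaps exceed $2E$ under every relabeling.

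If $\nu=m$, then $\nu X\ge m\max\{1,\log(N/m)-C\}$. If $\nu<m$, then $N=O(m)$ and $\nu X\ge\nu=\Omega(N)$. Both size bounds follow in either case.

For the last statement, the sum of the entries takes at most $\nu^sn$ values. The range of $\Psi$ is covered by $O(1/\varepsilon)=O(n^2)$ half-open intervals of length $E$. Passing to the largest class under either requirement therefore lowers $\log|\mathscr F|$ by at most

$$
\log(\nu^sn^2)+O(1)=2X+(s+2)\log\nu+O(1).
$$

For $m\ge3$ and small $\varepsilon$ we have $\nu\ge3$, so $2X\le\frac23\nu X$. Since $\log n=X+\log(\gamma\nu)$, the product $\nu X$ tends to infinity as $\varepsilon\to0$, uniformly in $m$ and $\tau$. Also $\log\nu\le\log(\nu X)$. For small $\varepsilon$ the loss is thus at most $\frac56\nu X$. ∎

*Proof of Theorem 2.* An $E$-relaxation up to relabeling covers a relabeling of every member of $\mathscr F$. Lemma 8 gives $q^*\ge\log|\mathscr F|$, and Proposition 7 gives the upper bounds. ∎

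One might hope to avoid this bound by tailoring the relaxation to a known map, as the preprocessing in [1] does. In the worst case this saves at most a constant factor.

**Theorem 11.** *Let $m\ge3$, $0<\tau\le\frac12$, and let $\varepsilon$ be sufficiently small. There is a planar instance with $O(m^2/\sqrt\varepsilon)$ parcels and real data whose contiguous equal-population plans have profiles forming a set $\mathscr S\subseteq\mathscr B^m$ with the following property. If $\mathscr R$ covers a relabeling of each member of $\mathscr S$ and has error $E$ on $\mathscr S$, then every formulation of $\mathscr R$ has $\Omega(H)$ integer variables.*

The instance is constructed in Appendix B.

## 6 Orderings and Gradient Cuts

### 6.1 Ordering the Districts

Fravel et al. [1, Section 6.1] consider sorting the districts by $y$, by $z$, by $y/z$, or by objective value. For a key $\kappa:\mathscr B\to\mathbb R$, call a profile *sorted* if $\kappa(p_1)\le\dots\le\kappa(p_m)$. Let $q_\kappa$ be the least number of integer variables in a formulation that has error $E$ and covers every sorted profile.

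**Theorem 12.** *Let $s=1$ and $\phi(r)=\Phi(\beta r-\beta_0)$ with $\beta>0$ and $\beta\beta_0>2$. Fix $E>0$, $\tau\in(0,\frac12]$ and the key, and allow constants to depend on them. As $m\to\infty$:*

1. *$q_\kappa=\frac12m\log m+O(m)$ for every linear key, including $y$, $z$, and the zero key, which imposes no order;*
2. *$q_\kappa=\Theta(m)$ for $\kappa=y/z$ and for $\kappa=\psi$;*
3. *$q_\kappa=\Theta(\sqrt m)$ for $\kappa=(y+\theta)/z$ with any sufficiently small $\theta>0$.*

The Black Representation objective of [1] has $\beta\beta_0=6.826\cdot2.827\approx19.3$.

*Proof.* **Linear keys.** For the upper bound, use Approximation a with each $k(p_j)$ stored separately in binary.

For the lower bound, choose $w=(w_y,w_z)\ne0$ with $\kappa(w)=0$. The second derivative of $\psi$ along $w$ at $(r,1)$ is

$$
\alpha\big(\alpha\phi''(r)-2w_z\phi'(r)\big),\qquad \alpha=w_y-rw_z.
$$

This is positive for some $r\in(0,1)$. If $w_z=0$, take $r$ near zero. Otherwise scale so that $w_z=1$, and consider three cases:

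- If $w_y\le0$, take $r$ near zero.
- If $0<w_y<1$, take $r$ slightly above $w_y$.
- If $w_y\ge1$, take $r$ near zero and use $\phi''(0)=\beta\beta_0\phi'(0)>2\phi'(0)$.

So $\psi$ is strongly convex along $w$ on some ball inside $\mathscr B$. In this ball choose segments $\Sigma_1,\dots,\Sigma_m$ of a fixed length and parallel to $w$, with strictly increasing keys if $\kappa\ne0$. Every profile in $\prod_j\Sigma_j$ is sorted.

Each segment contains $n'=\Omega(\sqrt m)$ equally spaced points such that the $d$-th and $d'$-th have gap at least $2\varepsilon|d-d'|$. The greedy count of Proposition 10, without the factorial, gives $(n'/6)^m$ index tuples at pairwise $\ell_1$ distance greater than $m$. Their gaps exceed $2E$, and Lemma 8 applies.

**The ratio.** The keys $y/z$ and $\psi$ define the same order. For the upper bound, take $\ell=\lceil1/\varepsilon\rceil$ and breakpoints $0=b_0<\dots<b_\ell=1$ with $\phi(b_{a+1})-\phi(b_a)\le\varepsilon$. In a sorted profile, the indices of the intervals containing the ratios are nondecreasing. Lemma 5 stores them in $m+\ell=O(m)$ bits. Modify Approximation a to use this circuit, with $\chi_{ja}=1$ enforcing $y_j\ge b_az_j$ and $f_j\le\phi(b_a)$. The result has error $E$ and covers every sorted profile.

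For the lower bound, let $\nu\le m$, $r_i=(i-1)/\nu$ and $\eta=1/(2\nu)$. For $i=1,\dots,\nu$, define two points. The point $p_i^0$ has ratio $r_i$ and denominator $1+\tau$. The point $p_i^1$ has ratio $r_i+\eta$ and denominator $1-\tau$. Their midpoint has ratio $r_i+\eta(1-\tau)/2$, so for large $\nu$,

$$
\Gamma(p_i^0,p_i^1)=\tfrac12\phi'(r_i)\,\eta\tau+O(\eta^2)\ge c/\nu.
$$

For $x\in\{0,1\}^\nu$, form a sorted profile from $\lfloor m/\nu\rfloor$ copies of each $p_i^{x_i}$, padded with copies of $(1,1)$. The Gilbert–Varshamov bound gives $2^{\Omega(\nu)}$ words at pairwise Hamming distance at least $\nu/4$. Their profiles have gaps at least $cm/(8\nu)$. This exceeds $E$ when $\nu=\lfloor c'm\rfloor$ with $c'$ small, and Lemma 8 applies.

**The shifted ratio.** Take $\mu=\theta/32$. The indices $k(p_j)$ are then nondecreasing on every sorted profile, so $\mathscr R_{\rm st}$ covers it. The lower bound follows from $q_\kappa\ge q^*$. ∎

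### 6.2 Gradient Cuts

The gradient cut method [1, Algorithm 2] collects linear inequalities valid for the feasible profiles and maximizes $\Psi$ over the resulting polyhedron. For a nonempty compact symmetric set $\mathscr S$, inequalities valid for $\mathscr S$ cannot give a bound below

$$
v(\mathscr S)=\max\{\Psi(\mathbf p):\mathbf p\in\operatorname{conv}\mathscr S\}.
$$

Every relabeling of such an inequality is also valid, so we count an inequality and all its relabelings as one cut. Let $G^*$ be the least number such that, for every such $\mathscr S$, some $G^*$ cuts reduce the maximum of $\Psi$ over $\mathscr B^m$ to at most $v(\mathscr S)+E$.

**Theorem 13.**

1. *For $m\ge3$, $0<\tau\le\frac12$ and sufficiently small $\varepsilon$, we have $\log G^*=\Theta(H)$. The lower bound holds for a convex set $\mathscr S$.*
2. *In the setting of Theorem 12, fix a nonzero linear key. For large $m$ there is a compact symmetric $\mathscr S$ whose sorted part is convex and has the following property. Reducing the maximum of $\Psi$ over sorted profiles to at most $\max_{\mathscr S}\Psi+E$ requires $2^{\frac12m\log m-O(m)}$ inequalities valid for that sorted part.*

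*Proof.* For the upper bound, construct Approximation a with error $E/2$. For each binary vector $\delta$, let $K_\delta$ be the polytope of profiles that are feasible with this $\delta$ and some $f\ge v(\mathscr S)+E$. On $K_\delta$ we have $\Psi\ge v(\mathscr S)+E/2$, so $K_\delta$ is disjoint from $\operatorname{conv}\mathscr S$. One valid inequality therefore removes it. Every profile of value at least $v(\mathscr S)+E$ has a relabeling in some $K_\delta$. Hence $G^*\le2^q=2^{O(H)}$.

For the lower bound, take $\mathscr F$ and $v$ from requirement 2 of Proposition 10, and let

$$
\mathscr S=\{\mathbf p\in\iota([-1,1]^s)^m:\ \Psi(\mathbf p)\le v\}.
$$

This set is compact, symmetric and convex, so $v(\mathscr S)\le v$. Any midpoint of relabelings of two distinct members of $\mathscr F$ has value below $v$, and so lies in $\mathscr S$.

Each member of $\mathscr F$ must be removed, so it has a relabeling that violates one of the chosen inequalities. Two members cannot use the same inequality, since the midpoint would then violate it too. Thus $G^*\ge|\mathscr F|$.

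For part 2, use the $(n'/6)^m$ profiles from the proof of Theorem 12. For some $v$, a fraction $\Omega(1/m)$ of them have values in $(v+E,v+2E]$. Let $\mathscr S$ consist of all relabelings of the convex set $\{\mathbf p\in\prod_j\Sigma_j:\Psi(\mathbf p)\le v\}$. That convex set is the sorted part of $\mathscr S$, and the same midpoint argument applies. ∎

For fixed $E$ and $\tau$, the worst case thus needs $2^{\Theta(\sqrt m)}$ cuts with one ratio and $2^{\Theta(m)}$ with two. This agrees in direction with the experiments of [1]. It does not explain those particular runs, since the hard sets in Theorem 13 are not derived from maps.

## 7 Conclusions

For a fixed error and a fixed positive tolerance, our results give three conclusions.

1. **Joint encodings.** Relaxing a single-ratio objective district by district uses more integer variables than necessary, by a factor of order at least $\sqrt m\log m$.
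2. **Number of ratios.** Relabeling saves a polynomial factor for one ratio, a logarithmic factor for two, and only a constant factor for three or more.
3. **Choice of ordering.** For the Black Representation objective, ordering by BVAP leaves the leading term of the count unchanged. Ordering by $(\mathrm{BVAP}+\theta)/\mathrm{VAP}$ with small $\theta>0$ is optimal up to a constant factor.

### 7.1 Future Work

The leading constant in the $\sqrt m$ regime is open, as is the least number of continuous variables compatible with the optimal integer count. It would also be useful to realize Theorem 13 on planar instances and to test the shifted ratio on county-level data.

## Appendix A: Curvature Calculations

*Proof of Lemma 3.* Write $r=y/z$ and $g=\mathbf 1^\top r$. A bar denotes the value at $\bar p$, and $\Delta$ denotes the value at $p$ minus the value at $\bar p$. Differentiation gives

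$$
T_{\bar p}(p)=\phi(\bar g)+\phi'(\bar g)\sum_t\Delta r_t\,\frac{z_t}{\bar z_t}.
$$

By Taylor's theorem,

$$
\psi(p)-T_{\bar p}(p)=\phi'(\bar g)\Big[\vartheta\,(\mathbf 1^\top\Delta r)^2-(\Delta r/\bar z)^\top\Delta z\Big],\qquad|\vartheta|\le K,\tag{6}
$$

where $K=\max|\phi''|/(2\min\phi')$, with both extrema taken over $[-4s^2,4s^2]$.

We have $\Delta r=\Delta u+\mu\eta$, where

$$
\eta=\frac{h(z)}z-\frac{h(\bar z)}{\bar z}=\Big(32\cdot\mathbf 1-\frac{P\bar z}\tau\Big)\frac{\Delta z}{z\bar z}+\frac{P\Delta z}{\tau z}.
$$

In the norm $\|\cdot\|$, the first term is at most $C|\Delta z|$. By (2), the second is at most $C\|P\Delta z/\tau\|=C|P\Delta z|/\sqrt\tau$. Therefore

$$
\|\eta\|\le C_3\|\Delta z\|_*,\tag{7}
$$

with $C_3$ depending only on $s$.

Next use $|P\bar z|_\infty\le2\tau$, $z_t\bar z_t^2\le27/8$, and $|1/(z_t\bar z_t)-1|\le6\tau$. These give

$$
(\eta/\bar z)^\top\Delta z\ \ge\ 30\cdot\frac8{27}|\Delta z|^2+\frac{|P\Delta z|^2}\tau-6|\Delta z|^2\ \ge\ \|\Delta z\|_*^2.\tag{8}
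$$

By (2), (7) and (8), the bracket in (6) is at most

$$
2K\|\Delta u\|^2+C\|\Delta u\|\,\|\Delta z\|_*-\big(\mu-2KC_3^2\mu^2\big)\|\Delta z\|_*^2.
$$

If $\mu\le1/(4KC_3^2)$, the factor in parentheses is at least $\mu/2$. Completing the square bounds the bracket by $(2K+C^2/(2\mu))\|\Delta u\|^2$, which proves the upper estimate.

By (2) and (7), the absolute value of the bracket is at most $C(\|\Delta u\|^2+\|\Delta z\|_*^2)$. This proves the lower estimate. ∎

*Proof of Lemma 9.* Let $r_0=g_0/s$ and $0<\rho\le\frac12\min\{r_0,1-r_0\}$. For $|v|\le\rho$, set

$$
z=\mathbf 1-\tau Pv,\qquad y=r_0z+v.
$$

This point lies in $\mathscr B$. Using $1/(1-x)=1+x+x^2/(1-x)$, its sum of ratios is

$$
g(v)=g_0+\mathbf 1^\top v+\tau|Pv|^2+\tau^2\sum_t\frac{v_t(Pv)_t^2}{z_t}.
$$

The last sum has gradient and Hessian $O(\rho)$, uniformly in $\tau$. So for any direction $w$,

$$
\partial_wg=\mathbf 1^\top w+O(\tau\rho|w|),\qquad \partial_w^2g=2\tau|Pw|^2+O(\tau\rho|w|^2).
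$$

Also $g=g_0+O(\rho)$. For small $\rho$, both $\phi'(g)$ and $\phi''(g)$ therefore lie between two positive constants, and

$$
\partial_w^2\phi(g)=\phi''(g)(\partial_wg)^2+\phi'(g)\,\partial_w^2g\ \ge\ c\big((\mathbf 1^\top w)^2+\tau|Pw|^2\big)-C\rho\tau|w|^2.
$$

Since $\tau|w|^2\le(\mathbf 1^\top w)^2+\tau|Pw|^2$, the right side is at least $c'\|w\|^2$ once $\rho$ is a sufficiently small constant. The gap between the points indexed by $v$ and $v'$ is then at least $c'\|v-v'\|^2/8$.

Define $\iota$ by substituting

$$
v=\frac\rho{2s}\Big(\xi_1e_1+\sum_{t\ge2}\xi_t(e_t-e_1)\Big).
$$

Then $|v|\le\rho$ on $[-1,1]^s$. This linear substitution satisfies $\|v\|^2\ge(\rho/2s)^2(\xi_1^2+\tau\sum_{t\ge2}\xi_t^2)$, and applying that inequality to differences proves the lemma. ∎

## Appendix B: A Planar Instance and a Proof of Theorem 11

We use the Steinitz lemma in the form due to Grinberg and Sevast'yanov [15]: *for any norm on $\mathbb R^s$, a finite list of vectors of norm at most one and sum zero can be ordered so that every partial sum has norm at most $s$.*

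*Proof of Theorem 11.* Take $\mathscr F$ under requirement 1 of Proposition 10, and let $\bar d$ be the common mean of the entries. Call a tuple a *target* if it is a member of $\mathscr F$ or a midpoint of relabelings of two members. Here we extend the identification of $d$ with $\iota(\xi(d))$ to $\operatorname{conv}\Lambda$. By Lemma 8, it suffices to make every target the profile of a plan. Relabelings of plans are plans, so we may order each target as we wish.

**Step 1: Ordering a target.** Let $(d_1,\dots,d_m)$ be a target. The vectors $x_j=\xi(d_j-\bar d)$ sum to zero and satisfy $|x_j|_\infty\le2\omega$. Since $d_j-\bar d\in\frac1{2m}\mathbb Z^s$, their $t$-th coordinates are integer multiples of $\zeta_t=\xi_t(e_t)/(2m)$.

Order the target by the Steinitz lemma, and let $X_j=x_1+\dots+x_j$. The $t$-th coordinate of $X_j$ is then $\zeta_t$ times an integer of absolute value at most

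$$
M_t=\lfloor2s\omega/\zeta_t\rfloor=O(m/\sqrt\varepsilon).
$$

The numbers $\zeta_t$ and $M_t$ do not depend on the target.

**Step 2: The map.** A parcel of population $w$ and *type* $\xi\in[-1,1]^s$ carries the totals $w\,\iota(\xi)$ and has *moment* $w\xi$. Since $\iota$ is affine, a district of population one and total moment $\xi$ has totals $\iota(\xi)\in\mathscr B$.

Create hub parcels $1,\dots,m$. Between hubs $j$ and $j+1$ place a bundle of parcels, each adjacent to exactly these two hubs. This graph is planar.

For each $t$ with $M_t>0$, every bundle contains $2M_t$ parcels of each of the two types $\pm4sM_t\zeta_te_t$, all of population $1/(8sM_t)$. These types are admissible because $4sM_t\zeta_t\le8s^2\omega=1$. Each bundle has population at most $\frac12$.

In the *base plan*, district $j$ consists of hub $j$ and half the parcels of each type from each adjacent bundle. Give the hub the population $w_j\ge\frac12$ that brings this district to population one, and give it the type $\xi(\bar d)/w_j$. Every base district then has moment $\xi(\bar d)$. The total population is $m$, so all equal-population plans have profiles in $\mathscr B^m$.

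**Step 3: Realizing the target.** Within bundle $j$, let the two districts exchange a pair of parcels of opposite types in coordinate $t$. This preserves populations and contiguity, and it transfers the moment $\zeta_te_t$. Up to $M_t$ such exchanges are available in either direction.

By Step 1, we can transfer $X_j$ from district $j+1$ to district $j$ for every $j<m$. Since $X_0=X_m=0$, district $j$ ends with moment

$$
\xi(\bar d)+X_j-X_{j-1}=\xi(d_j).
$$

So the target is the profile of a contiguous equal-population plan. ∎
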